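# IterativeSVD: Globally Optimal Matrix Completion from Anchor Models, up to a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collaborative model evaluation predicts a target model's missing scores from fully scored anchor models by alternating between a truncated SVD and a refill of the missing entries. This is a local search for the best rank-$r$ fit to the observed scores. We ask when it finds that fit. For one target model, the answer is governed by two observable numbers: the imbalance $\epsilon$ of the anchor scores between labeled and unlabeled prompts, and the cosine $\rho$ between the target's observed scores and the anchors' $r$-th singular vector. If $\epsilon<\rho^2$, the best fit exists, is unique, and is given by an exact semidefinite relaxation. If $\epsilon$ may exceed $\rho^2$ by any fixed factor, the problem is NP-hard. The plain iteration converges linearly to the best fit under a slightly stronger condition, which matches this threshold as $\rho\to0$. The guarantee needs no low-rank signal, noise model, or lower bound on an eigengap. It yields valid confidence intervals without a stability assumption. With two targets completed jointly, the iteration can fail even when $\epsilon=0$.

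## 1 Introduction

Scoring a new model on every prompt of a benchmark is expensive. CollabEval, due to Fisch et al. [1], scores a *target* model on some of the prompts and imputes the rest from *anchor* models that have been scored everywhere. The imputed values then serve as control variates. Its default imputer, IterativeSVD, is a version of HardImpute [2, 3].

Little is known about what this imputer computes. It descends a nonconvex least squares loss, and its global guarantees concern low-rank signals with entries missing at random throughout the matrix. Score matrices are different. Their spectra have long tails, and their missing entries are confined to the target rows. Fisch et al. assume that the imputations stabilize, and leave an analysis of the iteration outside their scope.

In this work, we show that the anchor structure can replace the low-rank signal. What matters is that the labeled prompts are representative *for the anchors*, which can be checked because the anchors are fully observed. We determine exactly how representative they must be for the fitting problem to be tractable, and show that IterativeSVD succeeds almost up to that point.

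> **Summary of main contributions.** For one target model, rank-constrained least squares completion has a sharp computational threshold at $\epsilon=\rho^2$. Below it, the problem has a unique solution and an exact convex relaxation. Just above it, the problem is NP-hard. IterativeSVD converges to the global optimum at a linear, dimension-free rate whenever $\epsilon<\rho^2/(1+\rho^2/2q)$, where $q$ plays the role of the unlabeled fraction.

## 2 Related work

Iterated SVD imputation is an EM algorithm for weighted low-rank approximation, a problem known to have spurious local minima [4]. Global guarantees for this and related nonconvex methods assume an incoherent low-rank signal and a random mask [5, 6, 7]. For a missing block, Cai, Cai and Zhang [8] and Bai and Ng [9] give spectral estimators under approximate low rank or strong factors. These results concern recovery of a signal. Ours concerns the exact minimizer of the loss, for scores that need not contain a low-rank signal.

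In the worst case, low-rank approximation with missing data is NP-hard [10, 11, 12]. Those reductions encode the hard instance in the pattern of missing entries, whereas ours has a single incomplete row. General algorithms for structured masks either take time exponential in the rank [13] or return a larger rank [14].

Our relaxation adapts that of Gilman, Burer and Balzano [15] for sums of heterogeneous quadratic forms. They prove tightness in an unquantified neighborhood of commuting instances. We obtain an explicit region with an optimal constant, in which the matrices need not be close to commuting.

Finally, we borrow three ideas. Carmon and Duchi [16] showed that gradient descent solves the cubic-regularized Newton problem because it preserves the sign of one eigen-coordinate, and our invariant cone is a robust analogue of this. The multipliers in Lemma B.2 are close to the filter factors of truncated total least squares [17]. Our reduction starts from the Motzkin–Straus theorem [18], as do hardness results for Grassmannian optimization [19].

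## 3 Background

Let $\ell(L)$ be the sum of squared differences between a matrix $L$ and the observed scores, and let

$$\mathrm{OPT}=\inf\{\ell(L):\operatorname{rank}L\le r\}.$$

Write $S(z)$ for the score matrix with its missing entries filled by $z$, and $F(z)$ for the squared Frobenius distance from $S(z)$ to the matrices of rank at most $r$. Then $\inf_zF(z)=\mathrm{OPT}$.

One step of IterativeSVD computes the rank-$r$ truncated SVD $L$ of $S(z)$ and takes the new fill $z^+$ from $L$. Since $F(z)=\ell(L)+\|z^+-z\|^2$ and $F(z^+)\le\ell(L)$,

$$F(z^+)\le F(z)-\|z^+-z\|^2. \tag{1}$$

We start at $z_0=0$ and keep the rank fixed. Once each row is centered at its observed mean, this start is the row-mean fill used in [1].

CollabEval runs the imputer on $K$ folds, following cross-prediction [20], to obtain predictions $\hat Y_j$. With $n$ labeled prompts $\mathcal J$ out of $N$, it reports

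$$\hat\theta=\frac1n\sum_{j\in\mathcal J}y_j-\hat\lambda\Big(\frac1n\sum_{j\in\mathcal J}\hat Y_j-\frac1N\sum_{j=1}^N\hat Y_j\Big), \tag{2}$$

where $\hat\lambda=\widehat{\mathrm{Cov}}(y,\hat Y)/\widehat{\mathrm{Var}}(\hat Y)$ is the power tuning weight [21].

## 4 Globally Optimal Completion from Anchor Models

Section 4.1 shows what can go wrong, and Section 4.2 defines the quantities that detect it. Section 4.3 explains the mechanism and states the main result informally. Formal statements are in Appendix A and proofs are in Appendix B.

### 4.1 A motivating example

Take two anchors, one target, and $r=2$:

$$S=\begin{pmatrix}1&0&0&1&0\\0&s&\sigma&0&s'\\0&0&t&?&?\end{pmatrix},\qquad s>1,\quad \sigma>0,\quad c_2:=s^2+\sigma^2+s'^2<2 .$$

The target is correlated only with the second anchor, so the iteration never involves the first. Its loss therefore stays at or above the smallest eigenvalue of the Gram matrix of the last two rows on the labeled prompts. For large $t$, that eigenvalue is close to $s^2>1$.

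Yet $\mathrm{OPT}=1$, by Lemma B.1, and it is approached only as the fill diverges. The cause is that the labeled prompts carry half of the first anchor's energy but more than half of the second's.

### 4.2 Setting

There are $a$ anchors and one target, and $1\le r\le a$. We write

$$S(z)=\begin{pmatrix}X&Z\\y&z\end{pmatrix},\qquad A=(X\ \ Z),\qquad C=AA^\top,$$

where $X$ and $y\neq0$ hold the labeled prompts and $Z\ne0$ holds the unlabeled ones. We assume that $C$ has eigenvalues $c_1\ge\dots\ge c_a>0$ and that $c_r$ is simple. Two quantities describe an instance.

- **Imbalance.** Let $q$ and $q-\epsilon$ be the largest and smallest eigenvalues of $Q=C^{-1/2}ZZ^\top C^{-1/2}$. Thus $\epsilon=0$ means that every linear combination of anchors has the same fraction $q$ of its energy on unlabeled prompts.
- **Alignment.** Let $\rho$ be the absolute cosine between the zero-filled target row $(y,0)$ and the $r$-th right singular vector of $A$.

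In the example, $\rho^2=\sigma^2/c_2$ and $\epsilon=\rho^2+(s^2/c_2-1/2)$. Letting $s\downarrow1$ and $c_2\uparrow2$, the iteration fails at ratios $\epsilon/\rho^2$ arbitrarily close to $1$.

### 4.3 Convergence and the threshold

Let $g$ collect the inner products of the completed target row with the right singular vectors of $A$, and let $b$ be its initial value. One step has the form

$$g^+=(1-\omega)g+\omega\big(b+Q(\kappa\circ g)\big),$$

where $\circ$ is the entrywise product and $0<\omega<1$. The multipliers $\kappa_i$ depend on the whole spectrum of $S(z)$. However, they are always positive, and *the largest is always $\kappa_r$*.

This confines the iterates to a convex cone. In that cone, every nearly stationary point satisfies $\kappa_r<1/q$. That one inequality produces a dual certificate of near-optimality.

**Theorem 1 (Threshold for completion: Informal).** *If $\epsilon<\rho^2$, the best rank-$r$ fit is unique and its loss is the value of a semidefinite program. If $\epsilon/\rho^2+\epsilon/(2q)<1$, IterativeSVD converges to it linearly. For every $\delta>0$, computing its loss is NP-hard on instances with $\epsilon\le(1+\delta)\rho^2$.*

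## 5 Consequences for evaluation

**Random labeling.** Fix any score matrix, and label each prompt independently with probability $p$. Then $\epsilon$ is a sampling error, while $\rho^2$ is about $p\rho_0^2$, where $\rho_0$ is the alignment of the full target row. If no prompt has outsized leverage, about $\rho_0^{-4}a\log a$ labels guarantee global convergence (Corollary A.5).

**Confidence intervals.** With i.i.d. prompts, the imputation converges to a fixed linear function of the anchor scores. The CollabEval interval is then asymptotically valid and strictly shorter than the classical one (Corollary A.6).

**Several targets.** Completing two targets jointly can trap the iteration even under perfect balance (Proposition A.7). Completing each target separately against the anchors retains the guarantees above for each target, under both paired and independent sampling.

## 6 Conclusion

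For one target model, a representative set of labeled prompts makes least squares completion tractable, and the requirement is exactly $\epsilon<\rho^2$. Several points remain open:

- We do not know whether the plain iteration converges in the window $\rho^2/(1+\rho^2/2q)\le\epsilon<\rho^2$.
- We cover the increasing rank schedule of [1] only for $\epsilon=0$.
- Our rate is not optimized, and our hard instances have exponentially large entries.

We have not measured $\epsilon$ and $\rho$ on benchmark data, and we do not claim that the best fit is the best control variate.

## References

1. A. Fisch, D. Deutsch, J. Maynez, A. Agarwal, J. Berant, W. Cohen, A. Globerson, J. Eisenstein. CollabEval: Statistically efficient collaborative model evaluation via matrix completion. arXiv:2607.05046, 2026.
2. R. Mazumder, T. Hastie, R. Tibshirani. Spectral regularization algorithms for learning large incomplete matrices. *JMLR*, 2010.
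3. O. Troyanskaya et al. Missing value estimation methods for DNA microarrays. *Bioinformatics*, 2001.
4. N. Srebro, T. Jaakkola. Weighted low-rank approximations. *ICML*, 2003.
5. P. Jain, P. Netrapalli. Fast exact matrix completion with finite samples. *COLT*, 2015.
6. L. Ding, Y. Chen. Leave-one-out approach for matrix completion: Primal and dual analysis. *IEEE Trans. Inf. Theory*, 2020.
7. J.-F. Cai, X. Lu, J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048, 2026.
8. T. Cai, T. T. Cai, A. Zhang. Structured matrix completion with applications to genomic data integration. *JASA*, 2016.
9. J. Bai, S. Ng. Matrix completion, counterfactuals, and factor analysis of missing data. *JASA*, 2021.
10. N. Gillis, F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.*, 2011.
11. M. Hardt, R. Meka, P. Raghavendra, B. Weitz. Computational limits for matrix completion. *COLT*, 2014.
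12. D. Chawin, I. Haviv. New hardness results for low-rank matrix completion. arXiv:2506.18440, 2025.
13. I. Razenshteyn, Z. Song, D. Woodruff. Weighted low rank approximations with provable guarantees. *STOC*, 2016.
14. C. Musco, C. Musco, D. Woodruff. Simple heuristics yield provable algorithms for masked low-rank approximation. *ITCS*, 2021.
15. K. Gilman, S. Burer, L. Balzano. A semidefinite relaxation for sums of heterogeneous quadratic forms on the Stiefel manifold. arXiv:2205.13653.
16. Y. Carmon, J. Duchi. Gradient descent finds the cubic-regularized nonconvex Newton step. *SIAM J. Optim.*, 2019.
17. R. Fierro, G. Golub, P. C. Hansen, D. O'Leary. Regularization by truncated total least squares. *SIAM J. Sci. Comput.*, 1997.
18. T. Motzkin, E. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, 1965.
19. Z. Lai, L.-H. Lim, K. Ye. Grassmannian optimization is NP-hard. arXiv:2406.19377.
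20. T. Zrnic, E. Candès. Cross-prediction-powered inference. *PNAS*, 2024.
21. A. Angelopoulos, J. Duchi, T. Zrnic. PPI++: Efficient prediction-powered inference. arXiv:2311.01453.
22. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

## A Theoretical results

### A.1 The threshold

Let $H=\binom Xy\binom Xy^\top$, and let $e\in\mathbb R^{a+1}$ be the target's coordinate vector. We identify $\mathbb R^a$ with $e^\perp$, pad anchor matrices with zeros, and write $M_{aa}$ for the anchor block of a matrix $M$. Define

$$\mathrm{SDP}=\min\big\{\operatorname{tr}(UH)+\operatorname{tr}(VC):\ U,V\succeq0,\ U+V\preceq I,\ \operatorname{tr}U=1,\ \operatorname{tr}V=a-r,\ Ve=0\big\}.$$

**Theorem A.1 (Exact relaxation).** *If $\epsilon<\rho^2$, then $\ell$ has a unique minimizer of rank at most $r$, and $F$ has a unique minimizer $z^*$. Moreover $\mathrm{OPT}=\mathrm{SDP}$.*

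The feasible set is bounded and has an explicit relative interior point. The ellipsoid method therefore computes $\mathrm{OPT}$ to additive error $\eta$ in time polynomial in the input length and $\log(1/\eta)$.

**Theorem A.2 (Global convergence).** *Suppose that $\rho>0$ and $\gamma:=\epsilon/\rho^2+\epsilon/(2q)<1$. Then every truncated SVD in the iteration is unique, and for all $k\ge0$,*

$$F(z_k)-\mathrm{OPT}\le\|y\|^2\exp(-k/T),\qquad \|z_k-z^*\|\le3T\|y\|\exp(-k/2T),$$

*where*

$$T=\frac{1024}{(1-\gamma)^2\rho^2}\Big(1+\frac{144\|y\|^2}{\rho^6c_r}\Big)^2 .$$

**Remark A.3.** If $\epsilon=0$, linear convergence to $z^*$ also holds after any finite warm-up at other ranks, provided each rank used has a simple eigenvalue and nonzero alignment.

**Theorem A.4 (Hardness).** *Fix $\delta>0$ and positive rationals $\rho_*,q_*$ with $\rho_*^2<q_*<1$. It is NP-hard to approximate $\mathrm{OPT}$ within additive error $1$ on integer instances with one target, simple $c_r$, and*

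$$|\rho-\rho_*|\le\delta,\qquad|q-q_*|\le\delta,\qquad|\epsilon-\rho_*^2|\le\delta .$$

### A.2 Evaluation

**Corollary A.5 (Random labeling).** *Fix an anchor matrix $A$ as in Section 4.2 and a full target row $s$. Let $\rho_0>0$ be the absolute cosine between $s$ and the $r$-th right singular vector of $A$. Let $\phi$ be the largest of the numbers $A_j^\top C^{-1}A_j$ and $s_j^2/\|s\|^2$ over prompts $j$. Label each prompt independently with probability $p\le1/2$. If*

$$p\ge250\,\rho_0^{-4}\phi\log\frac{2a+4}{\delta},$$

*then with probability at least $1-\delta$ we have $\gamma\le1/2$ and $\rho^2\ge0.7p\rho_0^2$.*

**Corollary A.6 (Confidence intervals).** *Let the anchor and target scores $(x_j,y_j)$ be i.i.d. with finite second moments. Suppose that $\mathrm{Cov}(x)\succ0$ has a simple $r$-th eigenvalue, whose principal component has absolute correlation $\rho_0>0$ with $y$. Choose the labeled set and $K\ge2$ folds independently of the scores, with $n/N\to p\in(0,1)$, $K$ fixed, and fold sizes differing by at most one. On each fold, center the rows at their observed means, run $k_N\to\infty$ steps, and add the means back. Then there is a constant $R\ge\rho_0$ such that the estimator (2) satisfies*

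$$\sqrt N(\hat\theta-\mathbb Ey)\xrightarrow{d}\mathcal N\Big(0,\ \frac{\mathrm{Var}(y)}p\big(1-(1-p)R^2\big)\Big),$$

*and the plug-in estimate of this variance is consistent.*

**Proposition A.7 (Two targets).** *There is an instance with two anchors, two targets, $r=1$ and $Z=X$ on which $F(z_k)\to86$ while $\mathrm{OPT}\le84$. Under all sufficiently small perturbations of the scores, $F(z_k)$ remains at least $\mathrm{OPT}+1$.*

## B Proofs

### B.1 Preliminary lemmas

Let $\Gamma=S(z)S(z)^\top$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_{a+1}\ge0$, so that $F(z)=\sum_{k>r}\lambda_k$. Call a pair $(u,V)$ *admissible* if $u\in\mathbb R^{a+1}$ is a unit vector and $V$ is an orthogonal projection of rank $a-r$ with $Ve=Vu=0$.

**Lemma B.1.** *For every $z$, some admissible pair satisfies*

$$F(z)=u^\top Hu+\operatorname{tr}(VC)+\Big\|u^\top\tbinom Zz\Big\|^2. \tag{3}$$

*Moreover, $\mathrm{OPT}$ is the minimum of $u^\top Hu+\operatorname{tr}(VC)$ over admissible pairs. In particular $\mathrm{SDP}\le\mathrm{OPT}$.*

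*Proof.* For any admissible pair, the right side of (3) equals $\operatorname{tr}((V+uu^\top)\Gamma)$, which is at least $F(z)$. A span of bottom $a+1-r$ eigenvectors of $\Gamma$ meets $e^\perp$ in dimension at least $a-r$. Its projection can therefore be written as $V+uu^\top$, which gives equality.

If $u^\top e\ne0$, some $z$ makes the last term of (3) vanish. Such pairs are dense among admissible pairs, which proves the second claim. ∎

The loss and the iteration are equivariant under scaling and under orthogonal changes of the anchor rows. Through Section B.3, we therefore assume that $C=\operatorname{diag}(c_i)$ and $\|y\|=1$. Put

$$\bar A=(\bar X\ \ \bar Z)=C^{-1/2}A,\qquad w=(y,z),\qquad b=\bar Xy^\top,\qquad g=\bar Aw^\top=b+\bar Zz^\top .$$

We may also assume that $b_r=\rho>0$. Write $Q=\bar Z\bar Z^\top=q_0I+E$, where $q_0=q-\epsilon/2>0$ and $\|E\|\le\epsilon/2$. By Cauchy–Schwarz,

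$$\rho^2\le1-Q_{rr}\le1-q+\epsilon. \tag{4}$$

**Lemma B.2 (One step).** *Suppose that $g_r\ne0$. Then $\lambda_r>c_r>\lambda_{r+1}$. Let $W$ project onto the bottom $a+1-r$ eigenvectors of $\Gamma$, and let $\omega=e^\top We$. Then $0<\omega<1$, and there are numbers $0<\kappa_i\le\kappa_r$ such that, with $\beta=\kappa\circ g$ and $d=z-\beta^\top\bar Z$,*

$$We=\omega\,(-C^{-1/2}\beta,\ 1),\qquad z^+=z-\omega d, \tag{5}$$

$$\|w\|^2-\beta^\top g\ =\ 1-b^\top\beta+\langle z,d\rangle\ \ge\ \omega\|d\|^2, \tag{6}$$

$$1/\omega\le1+\kappa_r\|w\|^2/c_r. \tag{7}$$

*Proof.* The matrix $\Gamma$ has anchor block $C$ and border entries $\sqrt{c_i}\,g_i$. Hence

$$\det(\Gamma-c_rI)=-c_rg_r^2\prod_{i\ne r}(c_i-c_r)\ne0,$$

and Cauchy interlacing gives the first claim.

A unit eigenvector $v_k$ satisfies $(\lambda_k-c_i)v_{k,i}=\sqrt{c_i}\,g_i\,(e^\top v_k)$. Put $\omega_k=(e^\top v_k)^2$. Summing over the bottom eigenvectors, or over the top ones, gives $(We)_i=-\sqrt{c_i}\,g_ih_i$, where

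$$h_i=\sum_{k>r}\frac{\omega_k}{c_i-\lambda_k}\quad(i\le r),\qquad h_i=\sum_{k\le r}\frac{\omega_k}{\lambda_k-c_i}\quad(i\ge r).$$

All denominators are positive. The two formulas agree at $i=r$, because $g_r\ne0$. Since $\sum_k\omega_k=1$, both sums are positive. Thus $0<\omega<1$ and every $h_i>0$.

Termwise comparison, using $\lambda_k\ge0$, gives $h_i\le h_r$ and $c_ih_i\le c_rh_r$. Set $\kappa_i=c_ih_i/\omega$. This yields the formula for $We$.

The truncated SVD is $(I-W)S(z)$. Its residual in the target row is $\varrho=e^\top WS(z)=\omega(w-\beta^\top\bar A)$, which completes (5). Next, $\langle w,\varrho\rangle=e^\top\Gamma We=\|\varrho\|^2\ge\omega^2\|d\|^2$, and dividing by $\omega$ gives (6). Finally, $\|We\|^2=\omega$ gives

$$\frac1\omega=1+\sum_i\frac{c_ih_i^2g_i^2}{\omega^2}\le1+\frac{h_r}\omega\,\beta^\top g,$$

and (7) follows from (6). ∎

Let $\mathcal K$ be the closure of the set of vectors $x=\xi\circ b+f$ with

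$$0<\xi_i\le\xi_r\ \text{ for all } i,\qquad \sum_if_i^2/\xi_i\le\rho^2\xi_r/2. \tag{8}$$

**Lemma B.3 (The cone).** *$\mathcal K$ is a convex cone containing the ball of radius $\rho/\sqrt2$ about $b$. It is preserved by $x\mapsto\kappa\circ x$ whenever $0<\kappa_i\le\kappa_r$ for all $i$. Every $x\in\mathcal K$ satisfies $x_r\ge0$ and*

$$\rho\|x\|\le\sqrt2\,b^\top x. \tag{9}$$

*Under (8), we also have $x_r\ge\rho\xi_r/4$.*

*Proof.* Convexity follows from the scalar inequality

$$\frac{(f+f')^2}{\xi+\xi'}\le\frac{f^2}\xi+\frac{f'^2}{\xi'}. \tag{10}$$

For the ball, take $\xi=\mathbf 1$. For the invariance, replace $(\xi,f)$ by $(\kappa\circ\xi,\kappa\circ f)$. Condition (8) gives $|f_r|\le\rho\xi_r/\sqrt2$, and hence the bounds on $x_r$. Lastly,

$$2b^\top x=\sum_i\frac{x_i^2}{\xi_i}+\sum_i\xi_ib_i^2-\sum_i\frac{f_i^2}{\xi_i}\ge\frac{\|x\|^2}{\xi_r}+\frac{\rho^2\xi_r}2\ge\sqrt2\,\rho\|x\|.\qquad∎$$

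**Lemma B.4 (Nearly stationary points).** *Let $\gamma\in[0,1)$ be any number with $\epsilon\le\gamma\rho^2$. Suppose that $g\in\mathcal K$, $g_r>0$, $\|z\|\le\sqrt2/\rho$ and $\|d\|\le(1-\gamma)\rho/32$. Then*

$$\min\{1/\kappa_r-q,\ 1-q\}\ge(1-\gamma)\rho^2/4 .$$

*Proof.* The bound on $1-q$ follows from (4). Put $\tau=(1-\gamma)/8$ and $\sigma=1+\tau$, so that $\|d\|\le\tau\rho/4$. Let $b'=b+\bar Zd^\top$, and note that $\beta\in\mathcal K$. From (6) and (9) we obtain, in turn,

$$b^\top\beta\le1+\sqrt2\tau/4,\qquad\|\beta\|\le\sqrt2\sigma/\rho,\qquad b'^\top\beta\le\sigma .$$

Also $b'_r\ge\rho(1-\tau/4)\ge\rho/\sigma$.

Let $D=\operatorname{diag}(1/\kappa_i-q_0)$, whose smallest diagonal entry is $\mu_0=1/\kappa_r-q_0$. The identity $g=b'+Q\beta$ reads

$$D\beta=b'+E\beta .$$

We have $\|E\beta\|\le\sigma\rho/\sqrt2<\rho/\sigma$, because $\sigma\le9/8$. Since $\beta_r>0$, the $r$-th coordinate of the identity gives $\mu_0>0$. Therefore

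$$\frac{\epsilon^2}4\|\beta\|^2\ \ge\ \mu_0(D\beta-b')^\top D^{-1}(D\beta-b')\ \ge\ \mu_0^2\|\beta\|^2-2\sigma\mu_0+\frac{\rho^2}{\sigma^2}.$$

With $\epsilon'=\max\{\epsilon,2\mu_0\}$, this implies

$$\frac{\rho^2}{\sigma^2}\le2\sigma\mu_0+\Big(\frac{\epsilon'^2}4-\mu_0^2\Big)\frac{2\sigma^2}{\rho^2}\le\frac{\rho^2}2+\frac{\sigma^2\epsilon'^2}{2\rho^2}.$$

Hence

$$\epsilon'\ge\rho^2\sqrt{2-\sigma^2}/\sigma^2\ge(1-2\tau)^2\rho^2\ge(1+\gamma)\rho^2/2>\epsilon .$$

So $\epsilon'=2\mu_0$, and $1/\kappa_r-q=\mu_0-\epsilon/2\ge(1-\gamma)\rho^2/4$. ∎

**Lemma B.5 (Certificate).** *Suppose that $g_r\ne0$ and $0<\mu\le\min\{1/\kappa_r-q,\,1-q\}$. Put $\tilde u=(-C^{-1/2}\beta,1)$. There is a symmetric matrix $\Xi$ with*

$$\Xi_{aa}\succeq\mu C,\qquad\Xi\tilde u=-\tbinom Zzd^\top,$$

*such that every feasible pair $(U,V)$ of the relaxation satisfies*

$$\operatorname{tr}(UH)+\operatorname{tr}(VC)\ge F(z)+\operatorname{tr}(U\Xi). \tag{11}$$

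*Consequently, $F(z)-\mathrm{SDP}\le(1+1/\mu)\|d\|^2$.*

*Proof.* Let $\nu=c_r$, $h=h_r$ and $\chi=\omega/h=\nu/\kappa_r$. With $P=I-W$, define the positive semidefinite matrices $\Gamma_-=W(\nu I-\Gamma)$ and $\Gamma_+=P(\Gamma-\nu I)$. Cauchy–Schwarz and the two formulas for $h_r$ give, for all $x$,

$$(x^\top We)^2\le h\,x^\top\Gamma_-x,\qquad(x^\top Pe)^2\le h\,x^\top\Gamma_+x .$$

The first inequality shows that $\Theta:=\Gamma_--h^{-1}Wee^\top W\succeq0$. For $x\perp e$, we have $x^\top We=-x^\top Pe$ and $x^\top(C-\nu I)x=x^\top(\Gamma_+-\Gamma_-)x$. The second inequality therefore shows that

$$\Theta':=C-\nu I+\Theta_{aa}\succeq0 .$$

Define $\Xi=H+\Theta-(\nu-\chi)I$. Since $H_{aa}\succeq(1-q)C$ and $\chi\ge(q+\mu)\nu$,

$$\Xi_{aa}\succeq(1-q)\Theta'+q\Theta_{aa}+\mu\nu I\succeq\mu\Theta'+\mu\nu I\succeq\mu C .$$

Next, $\Theta We=(\nu I-\Gamma)We-\chi We$, so $\Xi\tilde u=(H-\Gamma)\tilde u=-\binom Zzd^\top$.

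For feasible $(U,V)$, the objective equals

$$\operatorname{tr}(U\Xi)+\operatorname{tr}(V\Theta')+(a+1-r)\nu-\chi-\operatorname{tr}((U+V)\Theta).$$

The second term is nonnegative. The last trace is at most $\operatorname{tr}\Theta=(a+1-r)\nu-F(z)-\chi$. This proves (11).

Finally, write a unit vector as $u=u_0\tilde u+v$ with $v\perp e$, so that $|u_0|\le1$. Then

$$u^\top\Xi u=-u_0^2\|d\|^2-2u_0v^\top Zd^\top+v^\top\Xi_{aa}v\ge-(1+1/\mu)\|d\|^2,$$

because $|v^\top Zd^\top|\le\|C^{1/2}v\|\,\|d\|$. Together with (11), this gives the last claim. ∎

### B.2 Proof of Theorem A.1

The set $\mathcal D=\{\alpha\in\mathcal K:b^\top\alpha\le1\}$ is nonempty and convex. By (9), it is compact and $\|\alpha\|\le\sqrt2/\rho$ on it.

For $\alpha\in\mathcal D$, take $z=\alpha^\top\bar Z$. Then $g=(b+E\alpha)+q_0\alpha$ and $\|E\alpha\|<\rho/\sqrt2$. By Lemma B.3, $g\in\mathcal K$ and $g_r>0$. So $\beta$ lies in $\mathcal K$. It depends continuously on $\alpha$, by (5) and the gap $\lambda_r>\lambda_{r+1}$.

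By Brouwer's theorem, the map $\alpha\mapsto\beta/\max\{1,b^\top\beta\}$ has a fixed point in $\mathcal D$. Suppose that $s=b^\top\beta>1$ there. Then $\beta=s\alpha$ and $\beta^\top g=s+s\|z\|^2>\|w\|^2$, contradicting (6). Hence $\beta=\alpha$ and $d=0$. Call this fill $z^*$.

Lemma B.4 applies with $\gamma=\epsilon/\rho^2$. Lemmas B.5 and B.1 then give

$$F(z^*)\le\mathrm{SDP}\le\mathrm{OPT}\le F(z^*).$$

Here $\Xi\tilde u=0$ and $\Xi_{aa}\succ0$, so $\Xi\succeq0$ with kernel spanned by $\tilde u$.

Suppose that $F(z')=\mathrm{OPT}$, and take the pair in (3) for $z'$. By (11), $u^\top\Xi u=0$ and $u^\top\binom Z{z'}=0$. So $u$ is parallel to $\tilde u$, and $z'=\beta^\top\bar Z=z^*$.

The truncated SVD of $S(z^*)$ minimizes $\ell$. Conversely, any minimizer of $\ell$ has a fill that minimizes $F$, so it is a best rank-$r$ approximation of $S(z^*)$. That approximation is unique by Lemma B.2. ∎

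### B.3 Proof of Theorem A.2 and Remark A.3

We first show that the iterates stay in the cone, and then derive the rate.

**Invariance.** Put $B=1+2q/\rho^2$ and $\zeta=\epsilon^2B/(4q_0)$. We have $\epsilon^2B=2q\epsilon\gamma$, and $\gamma\le1$ is equivalent to $q\epsilon\le\rho^2q_0$. Hence $\zeta\le\rho^2/2$.

We claim that every iterate satisfies $\|z\|^2\le2q/\rho^2$ and has a representation $g=\xi\circ b+f$ with

$$1\le\xi_i\le\xi_r,\qquad\Phi:=\sum_if_i^2/\xi_i\le\zeta(\xi_r-1). \tag{12}$$

This implies (8), so $g\in\mathcal K$ and $g_r\ge\rho/4$. The claim holds initially with $\xi=\mathbf 1$ and $f=0$.

Assume it at the current iterate. By (5),

$$g^+=m\circ g+\omega b+\omega E\beta,\qquad m_i=1-\omega+\omega q_0\kappa_i\in(1-\omega,\ m_r].$$

Set $\xi^+=m\circ\xi+\omega\mathbf 1$ and $f^+=m\circ f+\omega E\beta$. Then $1\le\xi_i^+\le\xi_r^+$. By (6), $\|\beta\|^2\le\kappa_r\beta^\top g\le\kappa_rB$. So (10) gives

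$$\Phi^+\le m_r\Phi+\omega\frac{\epsilon^2}4\kappa_rB\le\zeta m_r(\xi_r-1)+\zeta(m_r-1+\omega)=\zeta(\xi_r^+-1).$$

It remains to bound $z^+$. There are two cases.

- If $b^\top\beta\le1$, then (9) gives $\|\beta^\top\bar Z\|^2\le2q/\rho^2$, and $z^+$ is a convex combination of $z$ and $\beta^\top\bar Z$.
- If $b^\top\beta>1$, then (6) gives $\langle z,d\rangle\ge\omega\|d\|^2$, so $\|z-\omega d\|\le\|z\|$.

This proves the claim.

**Rate.** We have $F(0)\le\sum_{i>r}c_i+1\le\mathrm{OPT}+1$. By (1), $F(z)-\mathrm{OPT}\le1$ at every iterate. It follows that

$$F(z)-\mathrm{OPT}\le\frac{1024}{(1-\gamma)^2\rho^2}\|d\|^2. \tag{13}$$

Indeed, this is immediate when $\|d\|>(1-\gamma)\rho/32$, and otherwise it follows from Lemmas B.4 and B.5.

By (6), $\kappa_rg_r^2\le\|w\|^2\le3/\rho^2$. So (7) gives $1/\omega\le1+144/(\rho^6c_r)$. Combining this with (1), (5) and (13),

$$F(z)-F(z^+)\ge\omega^2\|d\|^2\ge(F(z)-\mathrm{OPT})/T .$$

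This is the first bound. By (1), the $k$-th step has length at most $\exp(-k/2T)$. So the iterates converge to a minimizer of $F$, which is $z^*$ by Theorem A.1. Summing the step lengths gives the second bound. ∎

**Warm-up.** If $\epsilon=0$, the recursion keeps $f=0$ and $\xi_i\ge1$ at every rank used. After the warm-up, $\xi_i\le L\xi_r$ for some $L\ge1$, and steps of rank $r$ preserve this. Then

$$\|\beta\|^2\le L\kappa_r\xi_r\,b^\top\beta,\qquad b^\top\beta\ge\kappa_r\xi_r\rho^2,\qquad\text{so}\qquad\rho\|\beta\|\le\sqrt L\,b^\top\beta. \tag{14}$$

As above, $z$ stays bounded. Hence $\kappa_r$, $\beta$ and $1/\omega$ stay bounded, and $d\to0$ by (1). Since $(1/\kappa_r-q)\beta_r=\rho+(\bar Zd^\top)_r$, Lemma B.5 eventually applies with a fixed $\mu>0$. The rate argument is then unchanged. ∎

### B.4 Proof of Theorem A.4

Let $\mathsf G$ be the adjacency matrix of a graph on $r$ vertices with clique number $k_*$. The Motzkin–Straus theorem [18] states that

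$$\max_{\|x\|=1}\sum_{i,k}\mathsf G_{ik}x_i^2x_k^2=1-1/k_* .$$

We encode this maximum in three steps.

**Step 1: a quartic with a Cauchy kernel.** Let $L=40r^3$, $s_i=L^{2i-1}$ and $D=\operatorname{diag}(r-i+1)$ for $i\le r$. Put $\mathsf G_{r+1,k}=0$. For each pair $j,k\le r$, create

$$n_{jk}=1+\mathsf G_{jk}-\mathsf G_{j+1,k}\in\{0,1,2\}$$

indices $l$, each with $t_l=L^{2j}$ and row vector $R_l=L^je_k^\top$. Let $m$ be the number of indices, and let $R$ have rows $R_l$. Define

$$\varphi(x)=x^\top Dx-\sum_{l,i}\frac{(R_lx)^2x_i^2}{s_i+t_l}.$$

The ratio $t_l/(s_i+t_l)$ is within $1/L$ of $\mathbf 1\{i\le j\}$. Also $\sum_{j\ge i}n_{jk}=r-i+1+\mathsf G_{ik}$. So on the unit sphere, $\varphi(x)$ is within $2r/L=1/(20r^2)$ of $-\sum_{i,k}\mathsf G_{ik}x_i^2x_k^2$.

**Step 2: two orthogonal subspaces.** Let $a=r+m$. For an integer $\Lambda$, put

$$C_0=\Lambda^2\operatorname{diag}(s,-t),\qquad H_0=\begin{pmatrix}D&-\Lambda R^\top\\-\Lambda R&0\end{pmatrix}.$$

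Let $\Psi$ be the minimum of $u^\top H_0u+\operatorname{tr}(VC_0)+\Lambda^2\sum_lt_l$ over unit $u\in\mathbb R^a$ and rank-$m$ projections $V$ with $Vu=0$. Let $M=L^{O(r)}$ bound $a$, $\|D\|$, $\|R\|_F$ and all $s_i,t_l$. We claim that

$$\Big|\Psi-\min_{\|x\|=1}\varphi(x)\Big|\le\operatorname{poly}(M)/\Lambda^2. \tag{15}$$

Write $u=(x,x')$ and $I-V=\begin{pmatrix}I-E_1&Y^\top\\Y&E_2\end{pmatrix}$. The objective is

$$x^\top Dx-2\Lambda x'^\top Rx+\Lambda^2\Big(\sum_is_i(E_1)_{ii}+\sum_lt_l(E_2)_{ll}\Big).$$

Idempotence gives $E_1\succeq Y^\top Y$ and $E_2\succeq YY^\top$. Put $\eta^2=\operatorname{tr}E_1=\operatorname{tr}E_2$. From $uu^\top\preceq I-V$ we get $\|x'\|\le\eta$. From $x'=Yx+E_2x'$ we then get $\|x'-Yx\|\le\eta^3$.

At a minimizer, the objective is at most $M$ and at least $2\Lambda^2\eta^2-2\Lambda M\eta$. So $\eta\le2M/\Lambda$. The objective is therefore at least

$$x^\top Dx+\sum_{l,i}\big[\Lambda^2(s_i+t_l)Y_{li}^2-2\Lambda Y_{li}x_iR_lx\big]-2\Lambda M\eta^3\ \ge\ \varphi(x)-16M^4/\Lambda^2 .$$

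Since $1-\eta^2\le\|x\|^2\le1$, this gives the lower bound in (15).

For the upper bound, fix a unit $x$ and set $Y'_{li}=x_iR_lx/(\Lambda(s_i+t_l))$. Let $I-V$ project onto the graph of $Y'$, and let $u$ be parallel to $(x,Y'x)$. Then $E_1\preceq Y'^\top Y'$ and $E_2\preceq Y'Y'^\top$. Normalizing $u$ changes the objective by at most $\operatorname{poly}(M)/\Lambda^2$, so the objective is at most $\varphi(x)+\operatorname{poly}(M)/\Lambda^2$. This proves (15).

Choose $\Lambda$, of polynomial bit length, so that the error in (15) is at most $1/(20r^2)$.

**Step 3: a score matrix at the threshold.** An integer symmetric $a\times a$ matrix $J$ with $J_{ii}\ge a+\sum_{j\ne i}J_{ij}^2$ has an integer Gram factorization computable in polynomial time. Use the columns $e_i+J_{ij}e_j$ for $i<j$, and expand the remaining diagonal in binary. Each power of two is a square or twice a square.

Let $\tau$ be a large square for which $\sigma=\rho_*\sqrt\tau$ and $q_*\tau$ are integers. Find integer matrices $X_0,Z$ with

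$$X_0X_0^\top=H_1:=H_0+(1-q_*)\tau I,\qquad ZZ^\top=C_0-H_0+q_*\tau I-\sigma^2e_1e_1^\top .$$

Set $X=(X_0\ \ \sigma e_1)$ and $y=(0,\dots,0,y_0)$ for a positive integer $y_0$.

Then $C=C_0+\tau I$. Its $r$-th eigenvalue is $\tau+\Lambda^2L$, which is simple with eigenvector $e_1$. Thus $\rho=\sigma/\sqrt{\tau+\Lambda^2L}$, and

$$Q=q_*I-\rho_*^2e_1e_1^\top+O\big((\|H_0\|+\|C_0\|)/\tau\big).$$

So a $\tau$ of polynomial bit length gives the three promised inequalities.

For $u=(v,u_0)$, we have $u^\top Hu=v^\top H_1v+(\sigma v_1+y_0u_0)^2$. Let

$$\Psi_1=\Psi-\Lambda^2\sum_lt_l+(1-q_*+m)\tau,$$

which is the minimum of $v^\top H_1v+\operatorname{tr}(VC)$ over the pairs of Step 2. Taking $u_0=-\sigma v_1/y_0$ and normalizing shows, by Lemma B.1, that $\mathrm{OPT}\le\Psi_1$.

Conversely, an optimal admissible pair has $u^\top Hu\le\|H_1\|$, so $|u_0|\le(\sigma+\|H_1\|^{1/2})/y_0$. Normalizing $v$ gives $\mathrm{OPT}\ge\Psi_1-\|H_1\|u_0^2$. A $y_0$ of polynomial bit length makes this error at most $1/(20r^2)$.

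Altogether, $\mathrm{OPT}$ is within $3/(20r^2)$ of a known constant plus $1/k_*$. The possible values of $1/k_*$ are at least $1/r^2$ apart. After all scores are multiplied by $10r$, an additive-$1$ approximation of $\mathrm{OPT}$ determines $k_*$. ∎

### B.5 Proof of Corollary A.5

We use the matrix Bernstein inequality [22]. Consider independent centered symmetric $k\times k$ matrices of norm at most $\phi$, whose second moments sum to a matrix of norm at most $v$. Their sum has norm at most $\sqrt{2vL}+2\phi L/3$, except with probability $2k\exp(-L)$.

Normalize $\|s\|=1$, and let $\Omega_j$ indicate that prompt $j$ is labeled. Apply the inequality, with $v=p\phi$ and $L=\log((2a+4)/\delta)$, to the three sums

$$\sum_j(\Omega_j-p)\bar A_j\bar A_j^\top,\qquad\sum_j(\Omega_j-p)s_j\bar A_{rj},\qquad\sum_j(\Omega_j-p)s_j^2 .$$

With probability at least $1-\delta$, all three have norm at most $p\rho_0^2/10$. On this event,

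$$\epsilon\le p\rho_0^2/5\le0.1,\qquad q\ge0.45,\qquad\rho^2\ge\frac{(0.9p\rho_0)^2}{1.1p}\ge0.7p\rho_0^2 .$$

Hence $\gamma\le2/7+1/9<1/2$. ∎

### B.6 Proof of Corollary A.6

Let $\Sigma$ be the covariance of $(x,y)$, and let $p'=p(K-1)/K$. On each fold, $H/N\to p'\Sigma$ and $ZZ^\top/N\to(1-p')\Sigma_{aa}$ in probability. These limits are the Gram matrices of an instance with $\epsilon=0$ and $\rho=\sqrt{p'}\rho_0$. So with probability tending to one, Theorem A.2 applies on every fold with a common bound on $T$.

Each iterate is a linear combination of the rows of $Z$. For fixed $k$, its coefficient vector is a function of the two Gram matrices, and this function is continuous at the limit by Lemma B.2. The second bound of Theorem A.2 controls all later iterates uniformly. Hence every fold's final coefficient vector $\hat\vartheta_k$ converges in probability to the optimal coefficient vector $\vartheta$ of the limit instance.

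The vector $\vartheta$ is nonzero because $\beta_r>0$ at the limit. Inequality (14), with $L=1$, gives

$$R:=\operatorname{corr}(y,\vartheta^\top x)\ge\rho/\sqrt{p'}=\rho_0 .$$

Let $\bar x_k$ and $\bar x_{\rm u}$ be the mean anchor scores on fold $k$ and on the unlabeled prompts. The bracket in (2) equals

$$\frac{N-n}{NK}\sum_{k=1}^K\hat\vartheta_k^\top(\bar x_k-\bar x_{\rm u})+O_P(1/N),$$

because the intercepts cancel up to the rounding of fold sizes. Each difference of means is $O_P(N^{-1/2})$. Replacing $\hat\vartheta_k$ by $\vartheta$ therefore costs $o_P(N^{-1/2})$.

Also, $\hat Y_j$ differs from a fixed affine function of $x_j$ by $o_P(1)(1+\|x_j\|)$, uniformly in $j$. So $\hat\lambda$ and the empirical covariances converge. The central limit theorem for the independent labeled and unlabeled samples now gives the stated limit. ∎

### B.7 Proof of Proposition A.7

Order the rows as (anchor 1, target 1; anchor 2, target 2). Take $Z=X$, and let the labeled Gram matrix be $H=\Sigma_1\oplus\Sigma_2$, where

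$$\Sigma_1=\begin{pmatrix}27&2\\2&30\end{pmatrix},\qquad\Sigma_2=\begin{pmatrix}20&20\\20&20\end{pmatrix}.$$

Let $v$ be a vector with nonzero anchor part $v_a$. The best fit whose columns are multiples of $v$ has loss

$$144-\frac{v^\top Hv}{\|v\|^2}-\frac{v_a^\top\operatorname{diag}(27,20)\,v_a}{\|v_a\|^2}.$$

This is $84$ at $v=(0,0;1,1)$ and $86$ at $v^*=(1,2;0,0)$.

The line through $v^*$ is a strict local minimizer. Within the first pair, it is the top eigenvector of $\Sigma_1$, with eigenvalue $31$. In the directions of the second pair, the second-order term of the loss is

$$31I-\Sigma_2+35e_1e_1^\top=\begin{pmatrix}46&-20\\-20&11\end{pmatrix}\succ0 .$$

While $\Gamma$ is block diagonal and the second target's fill is zero, the first block has top eigenvalue at least $54$. The second has top eigenvalue $30+\sqrt{500}<53$. So the iteration acts on the first pair alone. By Theorem A.2, it converges to the fill $z^*$ determined by $v^*$, and $F(z_k)\to86$.

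For stability, write fills as $\alpha Z$ with $\alpha\in\mathbb R^{2\times2}$. The top eigenvector of $\Gamma$ is continuous near $z^*$, so $z^*$ is a strict local minimizer of $F$.

Choose a small closed ball about $z^*$. Inside it, choose a smaller ball that one step maps into the interior of the first. On the closed region between them, $F>86+2\eta$ for some $\eta>0$. Some iterate lies inside the smaller ball with $F<86+\eta$.

These strict conditions persist under small perturbations of the scores. By (1), the perturbed iterates then never leave the smaller ball. There $F$ is close to $86$, while $\mathrm{OPT}$ is at most slightly above $84$. ∎
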